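# On the Minimax Optimality of Policy Gradient in Average Reward Markov Decision Processes Without Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for average reward Markov decision processes (MDPs) are stated in terms of a mixing time, a diameter or a bias span. One slow state variable makes all three large, even if no action affects it. We show that they can be replaced by the time needed to forget past *actions*. Let $\psi(H)$ be the largest effect, in total variation, that past actions can have on the state after $H$ further steps of a stationary policy. On every MDP with $S$ states and $A$ actions, an optimistic natural policy gradient method has regret $\tilde O(\sqrt{HSAT})+O(\psi(H)T)$ over $T$ steps, plus a term of lower order in $T$. No ergodicity or communication assumption is made, and both terms are minimax optimal up to logarithms. We also prove smoothness of the average reward, last-iterate global convergence of natural policy gradient, and optimal sample complexity with a generative model, all in terms of $\psi$. Finally, we show that no algorithm that is near-optimal over slowly mixing MDPs can have our regret guarantee.

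## 1 Introduction

The average reward criterion describes systems that run without resets, such as queues, inventories and power networks. These systems usually have several time scales. A queue forgets a scheduling decision within minutes, while the demand that feeds it drifts over months. The mixing time is set by the slowest variable, whether or not the controller can influence it.

Kumar et al. (2024) asked which properties of an MDP govern policy gradient in this setting. For ergodic MDPs they proved that the average reward is smooth, and that projected policy gradient satisfies

$$\rho^*-\rho^{\pi_k}=O\big(S L_2 C_{PL}^2/k\big),$$

where $C_{PL}$ is a distribution mismatch coefficient. They measure the smoothness constant $L_2$ only along differences of policies. It therefore involves a constant $C_p$ that records how strongly actions affect transitions. However, $L_2$ also involves a mixing constant $C_m$. Their bound grows with $C_m$ even when $C_p=0$, although the objective is then linear in the policy.

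We apply their restriction to mixing itself, by comparing only state distributions that differ because of past actions. The resulting quantity governs both optimization and learning. For learning this is not obvious, because the optimal average reward may be impossible to estimate from the available data.

### 1.1 Related Work

Agarwal et al. (2021) and Xiao (2022) analyze policy gradient for discounted MDPs. For average rewards, Even-Dar et al. (2009) and Li et al. (2022) prove global convergence of natural policy gradient when all policies mix. Bai et al. (2024) bound the regret of a parameterized method under ergodicity. Arda and Eryilmaz (2026) sharpen the rates of policy mirror descent, and Lee and Ryu (2026) treat multichain MDPs with rates that depend on further instance constants.

Regret bounds depend on the diameter (Jaksch et al., 2010) or on the span of the optimal bias $h^*$. The rate $\tilde O(\sqrt{\mathrm{sp}(h^*)SAT})$ is due to Zhang and Ji (2019), and Boone and Zhang (2024) attain it efficiently. With a generative model, optimal bounds are known in terms of the mixing time (Jin and Sidford, 2021; Wang et al., 2024) and the span (Zurek and Chen, 2024). The condition number of Zurek and Chen (2026) is at least the span. Each of these parameters can be arbitrarily large when actions have no effect on transitions.

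Dietterich et al. (2018) propose to discover and subtract the exogenous part of the reward. Guarantees with exogenous variables include episodic problems (Efroni et al., 2022) and discounted contextual problems (Pla et al., 2026). Jiang et al. (2016) and Farias et al. (2022) exploit a small one-step effect of actions. Baxter and Bartlett (2001) and Johari et al. (2025) use short-horizon gradient estimates, justified by mixing. In adversarial bandits, even one step of memory forces regret of order $T^{2/3}$, up to logarithms (Dekel et al., 2014).

We borrow several tools:

- optimistic policy optimization, from Shani et al. (2020);
- confidence sets tightened along reference functions, in the spirit of Zhang and Ji (2019) and Boone and Zhang (2024);
- the proximal iteration of Lemma 2, an undiscounted form of the $\kappa$-value iteration of Efroni et al. (2018);
- the Hellinger chain inequality of Jayram (2009), of which Lemma 8 is a capped version.

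### 1.2 Contributions

- **Minimax Regret Without Mixing:** We prove regret $\tilde O(\sqrt{HSAT})+O(\psi(H)T)$ on every finite MDP, up to a lower order term, with matching lower bounds. The main new device is a pessimistic baseline that changes with the policy.
- **Smoothness and Global Convergence:** We bound the smoothness constant through $\psi$ alone. The last iterate of natural policy gradient with $H$-step rollouts converges with no dependence on $S$, $C_m$ or $C_{PL}$.
- **Separation from Existing Approaches:** An algorithm that is near-optimal for mixing time $\tau$ must pay about $\sqrt{\tau T}$ on some MDP with $C_p=0$. Moreover, the natural analogue of a bounded bias span does not permit regret below $T^{2/3}$.
- **Extension to Generative Models:** A reduction to logarithmically many discounted problems of horizon $O(H)$ gives sample complexity $\tilde O(SAH/\epsilon^2)$.

## 2 Preliminaries

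### 2.1 Average Reward MDP Formulation

There are $S\ge2$ states and $A\ge 2$ actions. Rewards $r(s,a)\in[0,1]$ are known, and $P_{sa}$ is the law of the next state. A *strategy* may be randomized and history dependent. A *policy* $\pi\in\Pi$ is stationary and possibly randomized, with kernel $P^\pi$ and reward vector $r^\pi$. We write $Pf(s,a)=P_{sa}f$, $\mathrm{sp}(f)=\max f-\min f$, and

$$\mathcal Tf(s)=\max_a\,[r(s,a)+P_{sa}f],\qquad \mathcal T_\pi f=r^\pi+P^\pi f .$$

Let $V_T^\sigma(s)$ be the expected reward of strategy $\sigma$ over $T$ steps from $s$, and let $V_T^*=\max_\sigma V_T^\sigma$. The average rewards are $\rho^\pi(s)=\lim_T V^\pi_T(s)/T$ and $\rho^*(s)=\max_\pi\rho^\pi(s)$. A learner does not know $P$ and follows a single trajectory. Its regret is

$$\mathrm{Reg}_T=V_T^*(s_0)-\mathbb E\sum_{t<T}r(s_t,a_t).$$

In a weakly communicating MDP this is within $\mathrm{sp}(h^*)$ of the usual expected regret against $T\rho^*$.

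Natural policy gradient starts from the uniform policy $\pi_1$. Given critics $Q_k$, it sets

$$\pi_{k+1}(a|s)\propto\pi_k(a|s)\exp\big(\eta\,Q_k(s,a)\big).\tag{1}$$

Let $\mathcal L^\sigma_{s,m}$ be the law of $s_m$ under $\sigma$, started at $s$.

**Definition 1.** The *forgetting profile* of the MDP is

$$\psi(H)=\sup_{s,\,m,\,\sigma,\,\sigma',\,\pi\in\Pi}\ \mathrm{TV}\big(\mathcal L^\sigma_{s,m}(P^\pi)^H,\ \mathcal L^{\sigma'}_{s,m}(P^\pi)^H\big).$$

The *controllable range* of a function $f$ on states is

$$\mathrm{ctl}(f)=\sup_{s,m,\sigma,\sigma'}\big|\mathcal L^\sigma_{s,m}f-\mathcal L^{\sigma'}_{s,m}f\big|.$$

Both laws start from the same state, so the initial state need never be forgotten. The functional $\mathrm{ctl}$ is a seminorm, and the definitions give

$$\mathrm{ctl}(P^\pi f)\le \mathrm{ctl}(f)\le\mathrm{sp}(f),\qquad \mathrm{ctl}\big((P^\pi)^Hf\big)\le\psi(H)\,\mathrm{sp}(f).\tag{2}$$

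Let $t_{\rm mix}$ be the least $t$ such that, for every $\pi$, any two rows of $(P^\pi)^t$ are within total variation $1/2$. Then $\psi(kt_{\rm mix})\le2^{-k}$. Under Assumption 1 of Kumar et al. (2024), $\psi(H)\le C_e\lambda^H$ in their notation. There is no converse, since $\psi\equiv0$ whenever transitions do not depend on actions.

### 2.2 Relationship to discounted reward MDPs

An *$L$-clock* is a random variable $n\ge0$, independent of the trajectory, with $\Pr(n\ge t)=(L/(L+1))^t$. Its mean is $L$. Run a policy $\pi$ from $s_0$ and let $\mu$ be the law of $(s_n,a_n)$, which is the discounted occupancy measure. Then

$$\mathbb E\sum_{t<n}f(s_t,a_t)=L\,\mu f,\qquad L\,\mu(Pf-f)=\mu f-f(s_0),\tag{3}$$

where in the second identity $f$ depends only on the state. Also $\mu(P^\pi)^if\le(1+1/L)^i\mu f$ for $f\ge0$.

A rough calculation indicates why discounting alone is not enough. A horizon $L$ costs about $H/L$ per step. With $N$ samples per pair, a variable moving on time scale $L$ creates spurious advantages of size $\sqrt{L/N}$. Balancing the two gives error $N^{-1/3}$, or regret $T^{2/3}$. Theorem 3(d) turns this obstruction into a lower bound.

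## 3 Main Results

Let $\ell=\log(4S^2AHT^2)$. We write $C$ for universal constants. We write $O_*(X)$ for a quantity bounded in absolute value by $X$ times a fixed polynomial in $S,A,H,\ell$.

**Theorem 1.** *For every finite MDP, every initial state and all integers $H\ge1$, $T\ge2$, Algorithm 1 with inputs $H,T$ satisfies*

$$\mathrm{Reg}_T\le C\sqrt{HSAT\ell^3}+C\,\psi(H)\,T+O_*(T^{4/9}).$$

**Theorem 2.** *In any finite MDP, run (1) with $Q_k=r+PV_H^{\pi_k}$ and $\eta=\sqrt{8\log A/K}/(H+1)$. Then for every state $s$,*

$$\rho^*(s)-\rho^{\pi_{K+1}}(s)\le\psi(H)+(H+1)\sqrt{\frac{\log A}{2K}}.$$

**Theorem 3.** *The following statements hold for every learner.*

*(a) If $S$ is even and $T\ge10SAH$, some MDP with $\psi(H)\le SA/T$ has $\mathrm{Reg}_T\ge\frac1{128}\sqrt{HSAT/\log T}$.*

*(b) If $T\ge10$ and $0<\psi_0\le1$, some two-state MDP with $\psi(0)\le\psi_0$ has $\mathrm{Reg}_T\ge\psi_0T/208$.*

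*(c) Let $1\le\tau\le T/16$ be an integer and $0<R\le T/128$. Suppose $\mathrm{Reg}_T\le R$ on all two-state, two-action MDPs with $t_{\rm mix}\le\tau$. Then $\mathrm{Reg}_T\ge\tau T/(1024R)$ on one of them with $\psi\equiv0$.*

*(d) If $T\ge256H$, some four-state MDP has $\mathrm{Reg}_T\ge H^{1/3}T^{2/3}/32$, although $\mathcal Th=h+g$ has a solution with $\mathrm{sp}(h)\le H$ and $\mathrm{ctl}(g)=0$.*

Parts (a) and (b) match the two leading terms of Theorem 1. By part (c), a learner with $R=\tilde O(\sqrt{\tau T})$ pays $\tilde\Omega(\sqrt{\tau T})$ on an instance where Theorem 1 gives $\tilde O(\sqrt T)$. So Theorem 1 cannot come from a better analysis of such a learner, and $H$ must be an input. All proofs are in the Appendix.

### 3.1 Key Ideas and Proof outline

#### 3.1.1 Smoothness and the Bellman equation

Kumar et al. (2024) work modulo constant functions. We work modulo all functions of small controllable range.

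**Lemma 1.** *Suppose $\kappa=\sum_{t\ge0}\psi(t)<\infty$. For each $s$ and $\pi$ there is a linear functional $\nabla\rho^\pi(s)$ such that, for all $\pi'\in\Pi$,*

$$\big|\rho^{\pi'}(s)-\rho^\pi(s)-\langle\nabla\rho^\pi(s),\pi'-\pi\rangle\big|\le\tfrac12A\kappa(1+\kappa)\|\pi'-\pi\|_2^2 .$$

The usual Bellman equation may have no solution of moderate span. It has one if the constant gain is replaced by a nearly uncontrollable function.

Put $L=2H$ and $\beta=L/(L+1)$. Let $\mathcal Rf$ be the unique solution $v$ of $v=\beta\mathcal Tv+(1-\beta)f$. It is the optimal value of the $\beta$-discounted MDP with reward $\beta r+(1-\beta)f$.

**Lemma 2.** *Let $h_0=0$, $h_m=\mathcal Rh_{m-1}$ and $g_m=(h_m-h_{m-1})/L$. Then for $m\ge1$,*

$$\mathcal Th_m=h_m+g_m,\quad 0\le g_m\le1,\quad 0\le h_m\le mL,\quad \mathrm{ctl}(g_m)\le\psi(H)+2^{1-m}.$$

**Lemma 3.** *If $\mathcal Th\le h+g+\epsilon_1$, then every strategy $\sigma$ satisfies*

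$$V_T^*(s)\le\mathbb E^\sigma_s\sum_{t<T}g(s_t)+\mathrm{sp}(h)+T\big(\mathrm{ctl}(g)+\epsilon_1\big).$$

*If also $\mathcal T_\pi h'\ge h'+g-\epsilon_2$ for some $h'$, then $\rho^*-\rho^\pi\le\mathrm{ctl}(g)+\epsilon_1+\epsilon_2$.*

#### 3.1.2 Convergence of policy gradient

We use the standard bound for exponential weights, together with its reverse inequality.

**Lemma 4.** *Let the critics in (1) take values in an interval of length $R$, and let $\eta=\sqrt{8\log A/K}/R$. At a fixed state put $\bar Q=\frac1K\sum_{k\le K}Q_k$ and $\bar v=\frac1K\sum_{k\le K}\langle\pi_k,Q_k\rangle$. Then*

$$\bar v\le\langle\pi_{K+1},\bar Q\rangle\le\max_a\bar Q(a)\le\bar v+R\sqrt{\log A/(2K)}.$$

The averaged rollout values therefore solve the equation of Lemma 2 approximately. Lemma 3 then gives Theorem 2.

#### 3.1.3 Regret of optimistic policy gradient

By (2), subtracting a baseline $(P^\pi)^H\hat g$ with $0\le\hat g\le1$ from the reward changes comparisons between strategies by at most $\psi(H)$ per step. If $\hat g$ approximates the function $g_m$ of Lemma 2, this also removes the slow fluctuations that make long horizons noisy.

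The baseline is unknown, and optimism requires that we underestimate it. The resulting error lies along $H$-step rollouts of $\pi$. For a fixed $\pi$, the learner might never perform those rollouts. We therefore let every iterate supply its own baseline, which Lemma 4 permits. The leading errors then lie along the policy that is played.

**Algorithm 1.** Set

$$M=\lceil\log_2T\rceil+1,\quad G=4HM+1,\quad B=T^{1/3},\quad \alpha=T^{-2/9},\quad K=\lceil T^2\log A\rceil,\quad \eta=\frac{\sqrt{8\log A/K}}{6B}.$$

The learner works in blocks. At the start of a block, $N(s,a)$ is the number of earlier visits to $(s,a)$ and $\hat P$ is the empirical kernel. An unvisited pair has $N=1$ and a uniform row.

1. *Coarse confidence sets.* Let $\mathcal B(s,a)$ contain the distributions $q$ with $\big|\sqrt{q(s')}-\sqrt{\hat P_{sa}(s')}\big|\le\sqrt{\ell/N(s,a)}$ for all $s'$. Put $w=\min(2,4S\ell/N)$ and $\lambda=1-1/G$. Solve
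$$U(s)=\max_a\Big[w(s,a)+\lambda\max_{q\in\mathcal B(s,a)}qU\Big],$$
and put $Z=\sqrt{GU}$.

2. *References.* Let $\hat h,\hat g$ be the functions $h_M,g_M$ of Lemma 2, computed with $\hat P$. Put $\hat f_j=(\hat P^{\pi_1})^j\hat g$ and $\Phi=\hat h+\sum_{j<H}\hat f_j+G^2Z$.

3. *Sharp confidence sets.* If $w(s,a)=2$, let $\mathcal C(s,a)=\mathcal B(s,a)$. Otherwise let $\mathcal C(s,a)$ contain those $q\in\mathcal B(s,a)$ for which
$$|(q-\hat P_{sa})\hat\phi|\le\sqrt{2\ell/N(s,a)}\ \mathrm{sd}_{\hat P_{sa}}(\hat\phi)+9G^2\sqrt{w(s,a)}\,Z(s)$$
for all $\hat\phi\in\{\hat f_0,\dots,\hat f_{H-1},\Phi\}$. Here $\mathrm{sd}$ is the standard deviation.

4. *Policy gradient.* Run (1) for $K$ iterations with the following critic. For the current policy $\pi$, put $\underline f_0=\hat g$,
$$\underline f_{j+1}(s)=\sum_a\pi(a|s)\min_{q\in\mathcal C(s,a)}q\underline f_j,\qquad \underline g=\underline f_H .$$
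Then solve
$$Q(s,a)=r(s,a)-\underline g(s)+\max_{q\in\mathcal C(s,a)}qV,\qquad V=\frac{B\langle\pi,Q\rangle+\Phi}{B+1}.\tag{4}$$

5. *Main phase.* Draw one of $\pi_1,\dots,\pi_K$ uniformly. Play it for a number of steps given by a $B$-clock.

6. *Excursion.* With probability $\alpha$, play the greedy policy of step 1, stopping after each step with probability $1/G$.

Each fixed point above is that of a monotone contraction, and is the solution of a linear program of polynomial size.

For the analysis, let $h=h_M$ and $g=g_M$ be computed with the true kernel, and put

$$\psi'=\psi(H)+\tfrac1T,\quad \Delta=g+h-r-Ph,\quad f_j=(P^{\pi_1})^jg,\quad F=\sum_{j<H}f_j,\quad \Phi^*=h+F .$$

These objects are deterministic. They satisfy $0\le\Delta\le G$, $0\le\Phi^*\le G$ and $\mathrm{ctl}(f_j)\le\psi'$.

Call a block *good* if at its start $P_{sa}\in\mathcal B(s,a)$ for all pairs, and

$$|(\hat P_{sa}-P_{sa})\phi|\le\sqrt{2\ell/N}\ \mathrm{sd}_{P_{sa}}(\phi)+G\ell/N\qquad\text{for }\phi\in\{f_0,\dots,f_{H-1},\Phi^*\}.\tag{5}$$

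**Lemma 5.** *In a good block, $0\le\Phi-\Phi^*\le2G^2Z$. Suppose $\hat g$ is propagated for $j\le H$ steps under a policy $\pi$, using any kernels with rows in $\mathcal B$. The result is within $2GZ$ of $(P^\pi)^jg$, and hence within $2GZ+\psi'$ of $f_j$.*

**Lemma 6.** *In a good block, $P_{sa}\in\mathcal C(s,a)$. For $q\in\mathcal C(s,a)$ and $\phi$ as in (5),*

$$|(q-P_{sa})\phi|\le\sqrt{8\ell/N}\ \mathrm{sd}_{P_{sa}}(\phi)+28G^2\sqrt{w(s,a)}\,Z(s).$$

For the policy drawn in step 5, let $\mu$ be its occupancy measure from the first state of the block, with the $B$-clock $n$. Define

$$x=\mathbb E\min\Big(1,\sum_{t<n}\frac1{N(s_t,a_t)}\Big),\qquad z=\mu Z^2 .$$

**Lemma 7.** *Let $B\ge G^3$. In a good block, with $\mathbb E_k$ the average over the draw in step 5,*

$$\mathbb E_k\,\mu\Delta\le C\Big(\psi'+\frac BT+\mathbb E_k\sqrt{\frac{\ell Gx}{B}}\Big)+O_*\Big(\mathbb E_k\Big[x+\sqrt{xz}+\frac{\sqrt z}{B}\Big]\Big).$$

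Counting visits bounds the sum of $x$ over blocks, and the excursions bound the sum of $z$. This gives Theorem 1.

### 3.2 Extension to Generative Models

**Theorem 4.** *Given $H$ and $\epsilon,\delta\in(0,1)$, one can draw $\tilde O(H/\epsilon^2)$ transitions from each pair and return a policy $\pi$ such that, with probability at least $1-\delta$, $\rho^*(s)-\rho^\pi(s)\le\psi(H)+\epsilon$ for all $s$.*

Taking $H=t_{\rm mix}\lceil\log_2(1/\epsilon)\rceil$ shows that this matches, up to logarithms, the $\Omega(SAt_{\rm mix}/\epsilon^2)$ lower bound of Jin and Sidford (2021).

## 4 Examples

**Slow environments.** Let the state be a pair $(e,y)$. The component $e$ is an arbitrary Markov chain that ignores $y$ and the actions. At each step, with probability $1/\tau$, the component $y$ is redrawn from a law that depends only on $e$. Otherwise it moves according to an arbitrary controlled kernel.

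Couple two runs through the same path of $e$ and the same redraws. This gives $\psi(H)\le(1-1/\tau)^H$, so the leading term in Theorem 1 is $\tilde O(\sqrt{\tau SAT})$. The chain $e$ may be periodic, reducible or arbitrarily slow, and the learner is not told the factorization.

**Hard instances.** The state is $(i,b)$. The context $i\in\{1,\dots,d\}$ is redrawn uniformly at each step. The bit $b$ is kept with probability $1-p$, and is otherwise redrawn with mean $\frac12+\theta(i,a)$. The reward is $b$.

If $\theta$ is constant, then $\psi\equiv0$, yet $\rho^*=\frac12+\theta$ cannot be estimated from $o(1/p)$ samples. Variants of this family prove Theorem 3.

**Limitations.** Algorithm 1 is tabular and model based. The polynomial in its lower order term is large, and we have not optimized it.

# Appendix

## A Smoothness and Global Convergence

### A.1 Proof of Lemma 1

Let $d^\pi$ be the Cesàro limit of $\mathcal L^\pi_{s,m}$, so that $d^\pi P^\pi=d^\pi$ and $\rho^\pi(s)=d^\pi r^\pi$. Put $u=\pi'-\pi$ and $\|u\|=\max_{s'}\|u(\cdot|s')\|_1\le\sqrt A\|u\|_2$.

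Row $s'$ of $P^{\pi'}-P^\pi$ is $\frac12\|u(\cdot|s')\|_1$ times a difference of two laws reachable from $s'$ in one step. Hence

$$E_u=\sum_{t\ge0}(P^{\pi'}-P^\pi)(P^\pi)^t$$

converges and is linear in $u$. Its rows sum to zero and have $\ell_1$ norm at most $\kappa\|u\|$.

By Definition 1, $d^{\pi'}(P^\pi)^t\to d^\pi$. Since $d^{\pi'}(I-P^\pi)=d^{\pi'}(P^{\pi'}-P^\pi)$, telescoping gives $d^{\pi'}-d^\pi=d^{\pi'}E_u$. Put $y=r^{\pi'}-r^\pi+E_ur^\pi$, so that $\|y\|_\infty\le(1+\kappa)\|u\|/2$. Then

$$\rho^{\pi'}(s)-\rho^\pi(s)=d^{\pi'}y=d^\pi y+d^{\pi'}E_uy .$$

The first term is linear in $u$. The second is at most $\kappa(1+\kappa)\|u\|^2/2$ in absolute value. ∎

### A.2 Proof of Lemma 2

The equation defining $h_m$ rearranges to $\mathcal Th_m=h_m+g_m$. Also $0\le h_1\le L$, so $0\le g_1\le1$.

At each state, $\mathcal Th_{m+1}-\mathcal Th_m$ lies between the minimum and the maximum over $a$ of $P_{sa}(h_{m+1}-h_m)$. It therefore equals $P^\pi(h_{m+1}-h_m)$ for some $\pi\in\Pi$. Subtracting consecutive defining equations gives

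$$g_{m+1}=(1-\beta)\sum_{t\ge0}\beta^t(P^\pi)^tg_m .$$

This proves the bounds on $g_m$ and $h_m$. Applying (2) separately to $t<H$ and $t\ge H$ gives

$$\mathrm{ctl}(g_{m+1})\le(1-\beta^H)\,\mathrm{ctl}(g_m)+\beta^H\psi(H).$$

Since $\beta^H\ge1/2$ and $\mathrm{ctl}(g_1)\le1$, the last claim follows. ∎

### A.3 Proof of Lemma 3

Sum $r\le g+\epsilon_1+h-Ph$ along an optimal strategy and take expectations. The terms in $h$ telescope. Replacing this strategy by $\sigma$ changes each $\mathbb E g(s_t)$ by at most $\mathrm{ctl}(g)$, which proves the first claim.

For the second, take $\sigma=\pi$ and sum $g\le r^\pi+P^\pi h'-h'+\epsilon_2$. Divide by $T$ and let $T\to\infty$. ∎

### A.4 Proof of Lemma 4

Telescoping the normalizers in (1) gives

$$\Gamma:=\frac1{\eta K}\log\Big(\frac1A\sum_ae^{\eta K\bar Q(a)}\Big)=\frac1{\eta K}\sum_{k\le K}\log\langle\pi_k,e^{\eta Q_k}\rangle .$$

Jensen's inequality and Hoeffding's lemma give $\bar v\le\Gamma\le\bar v+\eta R^2/8$. Moreover,

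$$\max_a\bar Q(a)-\frac{\log A}{\eta K}\le\Gamma=\langle\pi_{K+1},\bar Q\rangle-\frac{\mathrm{KL}(\pi_{K+1}\|\pi_1)}{\eta K}.$$

Substituting $\eta$ finishes the proof. ∎

### A.5 Proof of Theorem 2

Put $h=\frac1K\sum_kV_H^{\pi_k}$ and $g=\frac1K\sum_k(P^{\pi_k})^Hr^{\pi_k}$. By (2), $\mathrm{ctl}(g)\le\psi(H)$. Since $\langle\pi_k,Q_k\rangle=V_{H+1}^{\pi_k}$, we have $\bar v=h+g$ and $\bar Q=r+Ph$. Lemma 4 gives

$$h+g\le\mathcal T_{\pi_{K+1}}h\le\mathcal Th\le h+g+(H+1)\sqrt{\log A/(2K)}.$$

Now apply Lemma 3. ∎

## B Regret of Optimistic Policy Gradient

### B.1 Comparison of trajectory laws

Let $D(p,q)=\|\sqrt p-\sqrt q\|_2$. The Cauchy–Schwarz and triangle inequalities give

$$|(q-p)f|\le D\,\mathrm{sp}(f),\qquad |(q-p)f|\le D\big(\sqrt{pf^2}+\sqrt{qf^2}\big),\qquad \big|\sqrt{qf^2}-\sqrt{pf^2}\big|\le D\|f\|_\infty.\tag{6}$$

Any two members of $\mathcal B(s,a)$ satisfy $D^2\le w(s,a)$.

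**Lemma 8.** *Let $D^2(P_{sa},\tilde P_{sa})\le w(s,a)$ for all pairs. Run one policy from one state under each kernel for $n$ transitions, with $n$ independent of the trajectory. Let $\mathbb P,\tilde{\mathbb P}$ be the two laws, $W=\sum_{t<n}w(s_t,a_t)$ and $y=\mathbb E\min(1,W)$. Then*

$$D^2(\mathbb P,\tilde{\mathbb P})\le26y,\qquad \tilde{\mathbb E}\min(1,W)\le38y.$$

*Proof.* By conditioning we may fix $n$. Let $\mathbb P'$ use $\tilde P$ at step $t$ if $\sum_{u\le t}w(s_u,a_u)\le1$, and use $P$ otherwise. Put $D'=D(\mathbb P,\mathbb P')$.

On paths of positive $\mathbb P$-probability, let $\Lambda=\sqrt{\mathbb P'/\mathbb P}$. Let $\chi$ be the product, along the path, of the one-step affinities $1-D^2/2$ between the kernels of $\mathbb P$ and $\mathbb P'$. Then $\chi\ge1-\min(1,W)/2$. So $Y=1/\chi-1$ lies in $[0,\min(1,W)]$.

Conditioning step by step gives $\mathbb E[\Lambda/\chi]=1$. Also $\mathbb E\Lambda=1-D'^2/2$ and $\mathbb E(\Lambda-1)^2\le D'^2$. Therefore

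$$D'^2/2=\mathbb E[\Lambda Y]=\mathbb EY+\mathbb E[(\Lambda-1)Y]\le y+D'\sqrt y,$$

and so $D'\le3\sqrt y$.

The laws $\mathbb P'$ and $\tilde{\mathbb P}$ agree on paths with $W\le1$. By (6), $\tilde{\mathbb P}(W>1)=\mathbb P'(W>1)\le16y$. Thus $D^2(\mathbb P,\tilde{\mathbb P})\le9y+y+16y$. The second claim follows from (6), since $(1+\sqrt{26})^2\le38$. ∎

Suppose also that, after any step, the expected number of remaining steps is at most $m$. Splitting $W$ at the step where it first exceeds $1$, and using $w\le2$, gives

$$\mathbb EW\le(3+2m)\,\mathbb E\min(1,W).\tag{7}$$

### B.2 Proof of Lemma 5

For $q\in\mathcal B(s,a)$ we have $w(s,a)+\lambda qU\le U(s)$. Since $1+\lambda G=G$, the Cauchy–Schwarz inequality gives

$$\sqrt{w(s,a)}+\lambda\,qZ\le Z(s).\qquad\text{Also}\qquad qZ^2\le2Z(s)^2,\quad Z\le\sqrt2\,G.\tag{8}$$

Let $e_m=|\hat h_m-h_m|$. By (6) and $\mathrm{sp}(\hat h_m)\le LM$,

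$$e_m\le\beta\max_a\big[LM\sqrt w+Pe_m\big]+(1-\beta)e_{m-1}.$$

The right side is a monotone contraction in $e_m$. Put $k_m=LM(1-\frac1{2M})^{-m}$, so that $LM\le k_m\le G$ for $m\le M$.

Suppose $e_{m-1}\le k_{m-1}Z$. By (8) and $1/\lambda=1+1/(2LM)$, the right side evaluated at $k_mZ$ is at most

$$\big(\beta k_m/\lambda+(1-\beta)k_{m-1}\big)Z=k_mZ.$$

Hence $e_m\le k_mZ$, and by induction this holds for all $m\le M$. As $L\ge2$, both $|\hat h-h|$ and $|\hat g-g|$ are at most $GZ$.

Now let $f$ take values in $[0,1]$, and suppose $|f-f'|\le kZ$ with $k\ge1$. For $q\in\mathcal B(s,a)$,

$$|qf-P_{sa}f'|\le\sqrt w+kP_{sa}Z\le(k/\lambda)Z(s).$$

Since $\lambda^{-H}\le2$, this proves the bound $2GZ$ for the propagation of $\hat g$. Also $|(P^\pi)^jg-f_j|\le\mathrm{ctl}(g)\le\psi'$.

In particular $|\hat f_j-f_j|\le2GZ$. Thus $|\hat h+\sum_j\hat f_j-\Phi^*|\le(1+2H)GZ\le G^2Z$, which proves the claim on $\Phi$. ∎

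### B.3 Proof of Lemma 6

If $w(s,a)=2$, then $Z(s)\ge\sqrt2$ by (8), and both claims are immediate. Otherwise $\ell/N\le w/8$.

Pair each $\phi$ in (5) with its estimate $\hat\phi$ in step 3, and put $e=\hat\phi-\phi$. By Lemma 5 and (8), $\sqrt{qe^2}\le3G^2Z(s)$ for every $q\in\mathcal B(s,a)$. Using (6) and $\sqrt w\le Z(s)$, we get for $q,q'\in\mathcal B(s,a)$

$$|(q-q')e|\le6G^2\sqrt wZ,\qquad \big|\mathrm{sd}_{P_{sa}}(\phi)-\mathrm{sd}_{\hat P_{sa}}(\hat\phi)\big|\le G\sqrt w+3G^2Z\le4G^2Z .$$

With (5), this yields

$$|(P_{sa}-\hat P_{sa})\hat\phi|\le\sqrt{2\ell/N}\,\mathrm{sd}_{\hat P_{sa}}(\hat\phi)+(2+\tfrac18+6)G^2\sqrt wZ .$$

So $P_{sa}\in\mathcal C(s,a)$.

For $q\in\mathcal C(s,a)$, add the constraints for $q$ and $P_{sa}$. Then replace $\mathrm{sd}_{\hat P_{sa}}(\hat\phi)$ by $\mathrm{sd}_{P_{sa}}(\phi)$, and $\hat\phi$ by $\phi$. The coefficient of $G^2\sqrt wZ$ becomes at most $18+4+6=28$. ∎

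### B.4 Proof of Lemma 7

Let $s_0$ be the first state of the block. All occupancy measures start at $s_0$ and use a $B$-clock. Let $\mu^\circ$ belong to a policy that is greedy for $h$, so that $\mu^\circ\Delta=0$.

Fix an iterate $\pi$ with critic $(Q,V)$. Let $\tilde P$ attain the maxima in (4), and let $\tilde\mu$ be the occupancy measure of $\pi$ under $\tilde P$. Put $\bar g=(P^\pi)^H\hat g$. Then $\mathrm{ctl}(\bar g)\le\psi'$ by (2), and $\underline g\le\bar g$ by Lemma 6. Define

$$c=r-\bar g+P\Phi^*-\Phi^*=-\Delta+g-\bar g+PF-F,$$

$$\tilde c=r-\underline g+\tilde P\Phi^*-\Phi^*+(\Phi-\Phi^*)/B .$$

**Step 1: removing the comparator.** By (4) and Lemma 6,

$$Q-\langle\pi,Q\rangle\ge r-\bar g+PV-V-(V-\Phi)/B.$$

Integrate against $\mu^\circ$, using (3) and $\Phi\ge\Phi^*$:

$$\mu^\circ\big(Q-\langle\pi,Q\rangle\big)\ge\mu^\circ c-\frac{V(s_0)-\Phi^*(s_0)}B=\mu^\circ c-\tilde\mu\tilde c .$$

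The equality uses $V(s_0)=B\tilde\mu(r-\underline g)+\tilde\mu\Phi$ and (3) for $\tilde P$.

Since $0\le\Phi\le2G^3\le2B$, the critics lie in an interval of length $6B$. By Lemma 4, the average of the left side over the iterates is at most $5B/T$.

By (3) and $H\le B$,

$$(\mu^\circ-\mu)c=\mu\Delta+(\mu^\circ-\mu)(g-\bar g+F/B)\ge\mu\Delta-3\psi'.$$

Therefore

$$\mathbb E_k\,\mu\Delta\le3\psi'+5B/T+\mathbb E_k\big[(\tilde\mu-\mu)\tilde c+\mu(\tilde c-c)\big].\tag{9}$$

**Step 2: the change of measure.** Since $\mathrm{ctl}(f_j)\le\psi'$,

$$|P_{sa}f_j-f_{j+1}(s)|\le\psi'.\tag{10}$$

So $g+PF-F$ is within $H\psi'$ of $f_H$. By Lemma 5, $\underline g$ is within $2GZ+\psi'$ of $f_H$, and $\Phi-\Phi^*=O_*(Z)$. By (6) and (8), $|(\tilde P-P)\Phi^*|\le GZ$. Hence $\tilde c=-\Delta+O_*(Z+\psi')$, which gives

$$\|\tilde c\|_\infty=O_*(1),\qquad \mu\tilde c^2=O_*(\mu\Delta+\psi'+z).$$

Over the main phase, $\mathbb E\min(1,W)\le4S\ell x$. Lemma 8 and data processing give $D^2(\mu,\tilde\mu)=O_*(x)$. By (6) and the AM–GM inequality,

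$$(\tilde\mu-\mu)\tilde c\le2D\sqrt{\mu\tilde c^2}+D^2\|\tilde c\|_\infty\le\tfrac12\mu\Delta+\psi'+O_*(x+\sqrt{xz}).\tag{11}$$

**Step 3: the first order errors.** We have

$$\tilde c-c=(\bar g-\underline g)+(\tilde P-P)\Phi^*+(\Phi-\Phi^*)/B.$$

The last term has $\mu$-mean $O_*(\sqrt z/B)$. The middle term is bounded by Lemma 6.

For the first term, let $\underline P_j$ attain the minima that define $\underline f_{j+1}$. Put $\delta_j=(P-\underline P_j)\underline f_j$, which is nonnegative. Telescoping gives

$$\bar g-\underline g=\sum_{j<H}(P^\pi)^{H-1-j}\langle\pi,\delta_j\rangle .$$

The baseline uses the same policy as $\mu$, so $\mu(P^\pi)^i\le2\mu$ for $i\le H$. Hence $\mu(\bar g-\underline g)\le2\sum_j\mu\delta_j$.

Apply Lemma 6 to $f_j$. Apply (6), (8) and Lemma 5 to $\underline f_j-f_j$. This gives

$$\delta_j\le\sqrt{8\ell/N}\,\mathrm{sd}_P(f_j)+O_*\big(\sqrt w\,(Z+\psi')\big).$$

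By (3) and (7), $\mu w=O_*(x)$. Put $v=\mathrm{sd}_P(h)+3\sum_{j<H}\mathrm{sd}_P(f_j)$, a function of $(s,a)$. The Cauchy–Schwarz and AM–GM inequalities now give

$$\mu(\tilde c-c)\le\mu\big(v\sqrt{8\ell/N}\big)+\psi'+O_*\big(x+\sqrt{xz}+\sqrt z/B\big).\tag{12}$$

**Step 4: the variance.** By (3), $\mu\Delta\le1+G/B\le2$. Since $h-Ph\le1+\Delta$,

$$\mu\mathrm{Var}_P(h)=\mu(Ph^2-h^2)+\mu\big(h^2-(Ph)^2\big)\le G^2/B+2G(1+\mu\Delta)\le7G.$$

Likewise, by (10),

$$\sum_{j<H}\mu\mathrm{Var}_P(f_j)\le\frac HB+\sum_{j<H}\mu(f_j^2-f_{j+1}^2)+2H\psi'\le2+2H\psi'.$$

Thus $\mu v^2\le50G+36H^2\psi'$.

Split the main phase at the step where the running sum of $1/N$ first exceeds $1$. Through that step, the expected sum of $1/N$ is at most $2x$. The expected number of later steps is at most $Bx$. By (3) and the Cauchy–Schwarz inequality,

$$\mu\big(v\sqrt{8\ell/N}\big)\le4\sqrt{\ell x\,\mu v^2/B}+O_*(x)\le C\sqrt{\ell Gx/B}+\psi'+O_*(x).$$

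Substitute this bound, (11) and (12) into (9), and move $\frac12\mathbb E_k\mu\Delta$ to the left. ∎

### B.5 Proof of Theorem 1

If $T<G^9$, then $\mathrm{Reg}_T\le T\le G^5T^{4/9}$. So assume $B\ge G^3$. Lemma 3 and the definition of $\Delta$ give

$$\mathrm{Reg}_T\le2G+\psi'T+\mathbb E\sum_{t<T}\Delta(s_t,a_t).$$

Let $J$ be the number of blocks that start before time $T$. Since $\Delta\ge0$, we may let the last one run to its end, at time $T'$. Wald's identity and memorylessness give

$$B\,\mathbb EJ\le\mathbb ET'\le T+B+G\le3T.$$

**Bad blocks.** Draw in advance an independent sequence of next states for each pair. For each of the first $T$ sample sizes, each constraint defining $\mathcal B$ fails for the true kernel with probability at most $2e^{-\ell}$. This follows from Chernoff's bound and $\mathrm{KL}\ge D^2$. Bernstein's inequality gives the same bound for each instance of (5).

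The total failure probability is at most $2SAT(S+H+1)e^{-\ell}\le1/T$. The time $T'$ is independent of these sequences. So blocks that are not good contribute at most $3G$.

**Excursions.** These contribute at most $\alpha G^2\,\mathbb EJ=O_*(\alpha T/B)$.

**Counting.** Let $X_j$ be the sum of $1/N$ over block $j$, including its excursion. If a pair has $n$ earlier visits and $n'$ visits in the block, then

$$\min\Big(1,\frac{n'}{\max(1,n)}\Big)\le3\log\frac{n+n'+1}{n+1}.$$

Summing over pairs and over all blocks but the last gives

$$\sum_{j\le J}\min(1,X_j)\le1+3SA\log T\le2SA\ell.\tag{13}$$

In particular $\mathbb E\sum_{j\le J}x_j\le2SA\ell$.

The value $U(s)$ is the expected sum of $w$ over an excursion from $s$, under a kernel with rows in $\mathcal B$. In a good block, (7) and Lemma 8 therefore give $U(s)\le38(3+2G)\,\mathbb E_s\min(1,W)$, with the expectation taken over a true excursion.

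The main phase ends in a state of law $\mu$, and an excursion follows with probability $\alpha$. So $\alpha z_j$ is at most $O_*(1)$ times the conditional expectation of $\min(1,X_j)$. By (13), the expected sum of $z_j$ over good blocks is $O_*(1/\alpha)$.

**Summation.** Whether a block starts before $T$ and is good is determined at its start. By (3), its main phase contributes $B\,\mathbb E_k\mu\Delta$. Sum Lemma 7 over these blocks and apply the Cauchy–Schwarz inequality:

$$\mathrm{Reg}_T\le C\psi'T+C\sqrt{GSAT\ell^2}+O_*\Big(B+\frac B{\sqrt\alpha}+\sqrt{\frac T{B\alpha}}+\frac{\alpha T}B\Big).$$

Each of the last three terms equals $T^{4/9}$, and $G\le5H\ell$. ∎

## C Extension to Generative Models

We use the following result of Li et al. (2024). Consider a $\beta$-discounted MDP with known rewards in $[0,1]$, and let $0<\epsilon'\le(1-\beta)^{-1}$. Then $\tilde O((1-\beta)^{-3}\epsilon'^{-2})$ samples per pair yield a policy that is $\epsilon'$-optimal at every state, with probability at least $1-\delta$. The hidden factor is logarithmic in $SA/((1-\beta)\epsilon'\delta)$.

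**Proof of Theorem 4.** Let $M=\lceil\log_2(4/\epsilon)\rceil$, $\epsilon_0=\epsilon/(8M)$ and $\hat h_0=0$. For $m=1,\dots,M$, consider the $\beta$-discounted MDP with reward $\beta r+(1-\beta)\hat h_{m-1}\in[0,M]$. Using fresh samples, do the following.

1. Find a policy $\pi_m$ whose value $v_m$ is within $L\epsilon_0$ of $\mathcal R\hat h_{m-1}$. After rescaling the rewards, the cited result requires $\tilde O(H/\epsilon^2)$ samples per pair.
2. Compute $\hat h_m\in[0,mL]$ within $L\epsilon_0$ of $v_m$. With $\tilde O(L)$ samples per pair one obtains a truncated rollout from every state. By Hoeffding's inequality, $\tilde O(\epsilon^{-2})$ repetitions suffice.

A union bound covers all $2M$ steps. The map $\mathcal R$ is monotone and commutes with adding constants, so it is nonexpansive in the maximum norm. Hence both $\hat h_m$ and $v_m$ are within $2mL\epsilon_0$ of $h_m$. It follows that

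$$\mathcal T_{\pi_M}v_M-v_M=(v_M-\hat h_{M-1})/L\ge g_M-4M\epsilon_0 .$$

Lemmas 2 and 3 give $\rho^*-\rho^{\pi_M}\le\psi(H)+2^{1-M}+4M\epsilon_0\le\psi(H)+\epsilon$. ∎

## D Lower Bounds

### D.1 The hard family

In the family of Section 4, take $\theta(i,a)=\epsilon\mathbf 1\{a=a_i^*\}$ with $\epsilon\le1/4$ and unknown actions $a^*_1,\dots,a^*_d$. Writing $\theta_t=\theta(i_t,a_t)$, every strategy satisfies

$$\mathbb Eb_{t+1}=(1-p)\mathbb Eb_t+p\big(\tfrac12+\mathbb E\theta_t\big).$$

Hence

$$\sum_{t<T}\mathbb Eb_t=\text{const}+\sum_{t<T}\big(1-(1-p)^{T-1-t}\big)\mathbb E\theta_t .\tag{14}$$

After the first step, the context is uniform and independent of the bit. Two strategies give bit means that differ by at most $\epsilon$. Each step of a stationary policy multiplies this difference by at most $1-p+p\epsilon$. Thus

$$\psi(H)\le\epsilon(1-p+p\epsilon)^H.\tag{15}$$

By convexity, the one-step KL divergence from $\theta=0$ to $\theta=\epsilon$ is at most $4p\epsilon^2$.

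**Lemma 9.** *If $T\ge d$, $pT\ge10$ and $64p\epsilon^2T\le dA$, then every learner has regret at least $\epsilon T/8$ on some member of the family.*

*Proof.* Draw the $a_i^*$ independently and uniformly. Fix a context $i$ and the best actions of the other contexts. Let $\mathbb P_0$ be the law of the trajectory when $\theta(i,\cdot)=0$, and let $\mathbb P_a$ be the law when $a_i^*=a$.

Context $i$ occurs at most $2T/d$ times in expectation. Hence

$$\frac1A\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\frac{8p\epsilon^2T}{dA}\le\frac18 .$$

For $t\ge1$, the context $i_t$ is independent of the past. By Pinsker's inequality, the probability of playing $a_i^*$ given $i_t=i$ is at most $1/A+1/4\le3/4$. By (14), the average regret is at least

$$\epsilon\Big(\frac{T-1}4-\frac1p\Big)\ge\frac{\epsilon T}8.\qquad∎$$

### D.2 Proof of Theorem 3

**(a)** Take $d=S/2$, $p=\min(1,2\log T/H)$ and $\epsilon^2=dA/(64pT)$. Lemma 9 applies and gives the stated regret. By (15), $\psi(H)\le1/T$ if $p<1$, and $\psi(H)\le\epsilon^2\le SA/T$ if $p=1$.

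**(b)** Take $d=1$, $p=10/T$ and $\epsilon=\psi_0/26$. Apply Lemma 9 and (15).

**(c)** Take $d=1$, actions $\{0,1\}$, $p=1/\tau$ and $\epsilon=32R/T$. Change the reward to $\frac12\big(b+\frac\epsilon2\mathbf 1\{a=0\}\big)$. Model 0 has $\theta=0$, so $\psi\equiv0$. Model 1 has $\theta(a)=\epsilon a$. Both have $t_{\rm mix}\le\tau$.

Let $n_1$ count the plays of action 1. The regret in model 0 is $\frac\epsilon4\mathbb E_0n_1\le R$, so $\mathbb E_0n_1\le T/8$. By (14), the regret in model 1 is at least $\frac\epsilon4\mathbb E_1(T-n_1)-\epsilon\tau/2$, so $\mathbb E_1n_1\ge3T/4$.

The two trajectory laws are therefore at total variation distance at least $1/2$. Pinsker's inequality gives $4p\epsilon^2\,\mathbb E_0n_1\ge1/2$. The regret in model 0 is then at least $\tau/(32\epsilon)=\tau T/(1024R)$.

**(d)** Take $d=1$, two actions, $\epsilon=\frac14(H/T)^{1/3}$ and $p=\epsilon/H$. Add a second bit that is overwritten by the action just played with probability $p$, independently of the first. The learner could simulate this bit itself, so Lemma 9 still gives regret at least $\epsilon T/8=H^{1/3}T^{2/3}/32$.

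Let $y$ indicate that the second bit equals $a_1^*$. Put $h=\epsilon y/p$ and $g=b-\epsilon y+\epsilon$. Then $\mathrm{sp}(h)=H$, and

$$r+Ph-h=b-\epsilon y+\epsilon\mathbf 1\{a=a_1^*\},$$

so $\mathcal Th=h+g$. For both actions, $P(b-\epsilon y)=(1-p)(b-\epsilon y)+p/2$. Hence $\mathrm{ctl}(g)=0$. ∎
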